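\documentclass[11pt]{article}

\usepackage{natbib}
\usepackage{latexsym}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\proof}{\noindent\textbf{Proof:}\par\noindent}
\newcommand{\qed}{\hfill $\Box$ \par\medskip}
\newcommand{\step}[1]{\par\smallskip\noindent\underline{\textsc{step #1:}}\;}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}[1]{\mathrm{tr}\left(#1\right)}
\newcommand{\diag}{\mathrm{diag}}

\title{How many decision makers are needed \\ for Shannon's comparison of channels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-7ex}

\begin{abstract}
One channel dominates another in the convexified Shannon-order if and only if it is preferred by all decision makers who may code and decode. For $n\times n$ channels and $n\times n$ utility matrices, we ask how many decision makers have to be consulted if their unanimous preference only needs to guarantee a fixed fraction $\rho$ of the optimal value of every nonnegative utility. For $\frac{1}{2k+1}<\rho<\frac{1}{2k-1}$, $k=1,2,\ldots$, we prove that the logarithm of the smallest such number is $n^{1+1/k}$, up to powers of $\ln n$. The exponent thus jumps at $\rho=\frac13,\frac15,\frac17,\ldots$. For $\frac12<\rho<1$ the smallest number is $2^{\Theta(n^2)}$.
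\end{abstract}

\section{Introduction}
\label{sec:intro}

Theorems in the tradition of \cite{blackwell:1953} state that one channel can reproduce another whenever every decision maker prefers it. They leave open how many decision makers must actually be asked. We study this question for the order introduced by \cite{shannon:1958}.

A channel is a column stochastic matrix $C$, and $C(y|z)$ is the probability of the output $y$ given the input letter $z$. A utility matrix $U$ specifies the payoff $U(x,a)$ of the action $a$ when the message is $x$. Unless stated otherwise, both matrices are of size $n\times n$. We write $[n]=\{1,\ldots,n\}$. Inequalities between matrices are meant entrywise.

\begin{definition}[Convexified Shannon-order, \citet{shannon:1958}]
The policy space $\Phi_{cS}(C)$ is the convex hull of all products $M\cdot C\cdot N$ with stochastic matrices $M$ and $N$. We write $C\trianglerighteq_{cS}\bar C$ if $\bar C\in\Phi_{cS}(C)$.
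\end{definition}

A message distribution with full support can be absorbed into $U$ by scaling its rows, so we omit it. The value of $C$ for the decision maker $U$ is
\begin{equation}
\label{eq:value}
v(U,C)=\max_{D\in\Phi_{cS}(C)}\tr{U\cdot D}=\max_{L}\sum_x\max_z\sum_y C(y|z)\,U(x,L(y)).
\end{equation}
Here, the decoder $L$ runs through all maps from outputs to actions. The second equality holds because stochastic matrices are convex combinations of deterministic ones. The following is Theorem 2 of \cite{laemmel:2019}. \cite{nasser:2017} had obtained such a characterization in the language of games.

\medskip\noindent
\textbf{Characterization Theorem:} \textit{$C\trianglerighteq_{cS}\bar C$ holds if and only if $v(U,C)\ge v(U,\bar C)$ for all $U\in\R^{n\times n}$.}
\medskip

Decision makers who cannot code need not respect Shannon's order \citep{rauh:2017}. \cite{laemmel:2019} tried to repair this by admitting only a subset of utility matrices, and showed that in general no subset works. We apply their idea of reducing the set of decision makers to the Characterization Theorem itself. We also allow its conclusion to be weakened.

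\begin{definition}[$\rho$-complete sets]
For $\U\subseteq\R^{n\times n}$ we write $C\succcurlyeq^{\U}_{cS}\bar C$ if $v(U,C)\ge v(U,\bar C)$ for all $U\in\U$. Given $0<\rho\le1$, we call $\U$ $\rho$-complete if for all channels $C,\bar C\in\R^{n\times n}$ it holds:
\[
C\succcurlyeq^{\U}_{cS}\bar C\quad\Rightarrow\quad v(U,C)\ge\rho\cdot v(U,\bar C)\ \mbox{ for all } U\ge0.
\]
The smallest cardinality of a $\rho$-complete set is denoted by $\nu(n,\rho)$.
\end{definition}

The members of $\U$ may have entries of either sign. By Lemma \ref{lem:dual} below, the conclusion means that $C\trianglerighteq_{cS}\rho\,\bar C+(1-\rho)\,C'$ for some channel $C'$. In particular, the $1$-complete sets are those which can replace $\R^{n\times n}$ in the Characterization Theorem.

\medskip\noindent
\textbf{Main Theorem:} \textit{Let $k\ge1$ be an integer and $\frac1{2k+1}<\rho<\frac1{2k-1}$. There are constants $c_1,c_2>0$, depending only on $\rho$, such that for all sufficiently large $n$ it holds:
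\[
c_1\cdot\frac{n^{1+1/k}}{\ln^8n}\ \le\ \ln\nu(n,\rho)\ \le\ c_2\cdot n^{1+1/k}\ln^4n.
\]
For fixed $\frac12<\rho<1$ we have $\ln\nu(n,\rho)=\Theta(n^2)$.}
\medskip

Rounding all utility matrices gives a $\rho$-complete set of size $2^{O(n^2)}$ for every $\rho<1$. Up to logarithmic factors in the exponent, this cannot be improved even if a guarantee of $34\%$ is enough. For $33\%$ the exponent drops from $n^2$ to $n^{3/2}$. No positive guarantee is possible with $2^{n^{1+o(1)}}$ decision makers.

We are not aware of earlier bounds on $\nu(n,\rho)$. \cite{raginsky:2011} introduced an approximate Shannon-order by means of a deficiency, and \cite{nasser:2017} defined a metric on channels by a supremum over all normalized payoff functions. \cite{datta:2023} exclude finite complete sets of continuous faithful monotones in a large class of resource theories of quantum states. That result concerns exact conversion, whereas $\nu(n,\rho)$ is finite for $\rho<1$. Closest to our upper bound is the subsampling theorem for free games by \cite{aaronson:2014}, which rests on \cite{alon:2003} and \cite{barak:2011}. It gives an additive approximation for games with independent questions. In our setting the question to the decoder is the channel output, which depends on the answer of the coder. We prove a multiplicative subsampling lemma for this situation. It loses a factor of two, which explains the odd denominators above.

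Section \ref{sec:lower} contains the lower bounds, first for $\rho>\frac12$ in Proposition \ref{prop:half}, and then in general in Theorem \ref{th:lower}. Section \ref{sec:upper} shows in Theorem \ref{th:upper} that sparse utility matrices give the upper bounds. Together, these three results prove the Main Theorem.

We use the following standard forms of the Chernoff--Hoeffding bounds. If $X$ is a sum of $T$ independent random variables with values in $[0,1]$, and $\mu=\E X$, then for $0<\varepsilon\le1$ and $w\ge0$ it holds:
\begin{align}
\Prob\left(X\le(1-\varepsilon)\mu\right)&\le e^{-\varepsilon^2\mu/2},\label{eq:low}\\
\Prob\left(X\ge(1+\varepsilon)\mu+w\right)&\le e^{-\varepsilon w},\label{eq:up}\\
\Prob\left(X\ge\mu+\varepsilon T\right)&\le e^{-2\varepsilon^2T}.\label{eq:hoeff}
\end{align}
Asymptotic notation refers to $n\to\infty$. Implied constants may depend on $\rho$, $k$ and the fixed accuracy parameters, but never on a utility matrix.

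\section{Failure of small sets of decision makers}
\label{sec:lower}

First, we restate the guarantee in two ways.

\begin{lemma}
\label{lem:dual}
For channels $C,\bar C$ and $0<\rho\le1$ the following are equivalent:
\begin{itemize}
\item[(1)] $v(U,C)\ge\rho\cdot v(U,\bar C)$ for all $U\ge0$;
\item[(2)] $v(U,C)\ge\rho\cdot\tr{U\cdot\bar C}$ for all $U\ge0$;
\item[(3)] there exists $D\in\Phi_{cS}(C)$ with $D\ge\rho\,\bar C$.
\end{itemize}
\end{lemma}
\proof
Clearly, (1) implies (2). If (3) fails, the polytope $\Phi_{cS}(C)$ is strictly separated from the closed convex set $\{D\mid D\ge\rho\,\bar C\}$. Thus, some $U$ satisfies $v(U,C)<\inf_{D\ge\rho\bar C}\tr{U\cdot D}$. This forces $U\ge0$ and contradicts (2). Finally, (3) implies (1), since $MDN\in\Phi_{cS}(C)$ and $MDN\ge\rho\,M\bar CN$ for all stochastic $M,N$.
\qed

The last expression in (\ref{eq:value}) defines $v(U,C)$ for matrices of arbitrary sizes. It does not change if we repeat columns of $C$, add zero rows to $C$, or add zero rows and columns to a nonnegative $U$. Hence, our counterexamples may have any alphabets of size at most $n$. We choose them at random, so that a decision maker who is fixed in advance is very unlikely to prefer $\bar C$.

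\begin{lemma}[Union bound]
\label{lem:union}
Let $(C,\bar C)$ be a random pair of channels on fixed alphabets of size at most $n$, and let $G$ be an event with $\Prob(G)\ge\frac12$. Suppose that
\[
\Prob\left(G\mbox{ and }\tr{W\cdot\bar C}>v(W,C)\right)\le p
\]
for every fixed real matrix $W$ whose rows and columns are indexed by the inputs and outputs of $\bar C$, respectively. If $\U\subseteq\R^{n\times n}$ satisfies $|\U|\cdot n^{2n}\cdot p<\frac12$, then $C\succcurlyeq^{\U}_{cS}\bar C$ for some realization in $G$.
\end{lemma}
\proof
The value $v(U,\bar C)$ is the maximum of $\tr{UM\bar CN}=\tr{W\bar C}$, where $W=NUM$, over at most $n^{2n}$ pairs of deterministic stochastic matrices $M,N$. For each such $W$ we have $v(W,C)\le v(U,C)$, because $\tr{W\cdot M'CN'}=\tr{U\cdot MM'\cdot C\cdot N'N}$. So, $v(U,\bar C)>v(U,C)$ implies $\tr{W\bar C}>v(W,C)$ for one of these fixed matrices $W$. It remains to add up the probabilities.
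\qed

\begin{definition}[Random block channel]
Let $q\le m<n$ be positive integers and $r=\lfloor m/q\rfloor$. Choose $\omega(x,b)\in[q]$ independently and uniformly for $x\in[m]$, $b\in[r]$. Given the input $x\in[m]$, the random block channel $F$ with parameter $q$ picks a block $b\in[r]$ uniformly and outputs $(b,\omega(x,b))\in[r]\times[q]$. For an output $y$ we put $X_y=\{x\mid F(y|x)>0\}$.
\end{definition}

If $r/\ln n\to\infty$, then (\ref{eq:up}) shows that with probability $1-o(1)$ it holds:
\begin{equation}
\label{eq:size}
|X_y|\le 2m/q\quad\mbox{for all outputs }y.
\end{equation}
The next lemma says that, for a fixed loss matrix, a single default action is almost as good as the output of $F$, except on a small set of messages.

\begin{lemma}[Default action]
\label{lem:default}
Let $s$ and $1/\eta$ be positive integers and $\alpha=\frac{1-\eta}{1+\eta}$. Fix losses $\ell(x,y)\ge0$, and put $\lambda(x)=\sum_yF(y|x)\,\ell(x,y)$. With probability at least $1-2^me^{-\eta^2sr/2}$ the following is true. For every $S_0\subseteq[m]$ there exist an output $y$ and a set $S\supseteq S_0$ with $|S|\le|S_0|+s/\eta$ and
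\begin{equation}
\label{eq:default}
\alpha\cdot\left(\sum_{x\notin S}\ell(x,y)+\sum_{x\in S}\lambda(x)\right)\le\sum_{x\in[m]}\lambda(x).
\end{equation}
\end{lemma}
\proof
Fix $S'\subseteq[m]$. Let $\tau$ be the minimum of $\sum_{x\notin S}\ell(x,y)$ over all $y$ and all $S\supseteq S'$ with $|S\setminus S'|\le s$. Suppose that $\tau>0$, and put $\ell'=\min\{\ell,\tau/s\}$. Then $\sum_{x\notin S'}\ell'(x,y)\ge\tau$ for every $y$. Indeed, this is clear if at least $s$ of the terms were truncated. Otherwise, the untruncated terms already sum up to at least $\tau$. Now,
\[
\sum_{x\notin S'}\lambda(x)\ge\sum_{x\notin S'}\sum_{b=1}^r\frac1r\,\ell'\left(x,(b,\omega(x,b))\right).
\]
The terms on the right are independent, lie in $[0,\tau/(sr)]$, and have total mean at least $\tau$. By (\ref{eq:low}), their sum is at least $(1-\eta)\tau$, except with probability $e^{-\eta^2sr/2}$. The case $\tau=0$ is trivial. Hence, with the stated probability, every $S'$ admits $y$ and $S\supseteq S'$ with $|S\setminus S'|\le s$ and
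\begin{equation}
\label{eq:onestep}
(1-\eta)\sum_{x\notin S}\ell(x,y)\le\sum_{x\notin S'}\lambda(x).
\end{equation}
Starting from $S_0$, we apply this enlargement $1/\eta$ times. In one of the steps we have $\sum_{x\in S\setminus S'}\lambda(x)\le\eta\sum_x\lambda(x)$. Adding $\sum_{x\in S}\lambda(x)$ to (\ref{eq:onestep}) for this step makes its right-hand side at most $(1+\eta)\sum_x\lambda(x)$. This gives (\ref{eq:default}).
\qed

We begin with the case $\rho>\frac12$, where $C$ can be an erasure channel. By $\bigoplus_j\mu_jF_j$ we denote the channel which applies $F_j$ with probability $\mu_j$. The $F_j$ share their input alphabet, and their output alphabets are taken to be disjoint.

\begin{proposition}[$\rho>1/2$]
\label{prop:half}
For $\frac12<\rho\le1$ it holds $\ln\nu(n,\rho)=\Omega(n^2)$.
\end{proposition}
\proof
Choose an integer $1/\delta$ with $1+5\delta<\rho\,(2-\delta)$. We put $m=\lfloor n/2\rfloor$, $\eta=\delta^2$, $s=\lfloor\delta^4m\rfloor$, and define $\alpha$ as in Lemma \ref{lem:default}. Let $F$ be the random block channel with $q=1/\delta$, let $I$ be the identity channel on $[m]$, and
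\[
\bar C=(1-\delta)F\oplus\delta I.
\]
The channel $C$ has $m$ letters, of which $\lfloor\delta^2m\rfloor$ are transmitted without noise. Each of the others is replaced by a common erasure symbol with probability $\alpha(1-\delta)$, and is transmitted correctly otherwise. Let $G$ be the event (\ref{eq:size}).

Fix $W$, and define the losses $\ell(x,y)=\max_aW(x,a)-W(x,y)$. The total loss of $\bar C$, i.\,e. $\sum_x\max_aW(x,a)-\tr{W\bar C}$, is at least $(1-\delta)\sum_x\lambda(x)$. Take $y$ and $S$ from Lemma \ref{lem:default} with $S_0=\emptyset$. We code the messages by distinct letters of $C$, using noiseless ones for $S$. The decoder takes the action $y$ after an erasure, and a best action for the received message otherwise. The total loss is at most $\alpha(1-\delta)\sum_{x\notin S}\ell(x,y)\le(1-\delta)\sum_x\lambda(x)$. So, Lemma \ref{lem:union} applies with $p=e^{-\Omega(n^2)}$.

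Now, put $U(x,y)=1$ if $y$ is an output of $F$ with $x\in X_y$, and $U(x,y)=1/\delta$ if $y$ is the output $x$ of $I$. All other entries vanish. Then $\tr{U\bar C}=(2-\delta)m$. Assume $G$, and consider any deterministic strategy for $C$. The erasure symbol contributes at most a column sum of $U$, which is at most $2\delta m$ for large $n$. From the remaining outputs, a message with a noisy letter gains at most $(1-\alpha(1-\delta))/\delta\le1+2\delta$. A message with a noiseless letter gains at most $1$, except for at most $\delta^2m$ messages which gain $1/\delta$. Hence,
\[
v(U,C)\le(1+5\delta)m<\rho\cdot\tr{U\bar C}\quad\mbox{on }G.
\]
By Lemmas \ref{lem:dual} and \ref{lem:union}, $\nu(n,\rho)\ge1/(2n^{2n}p)=e^{\Omega(n^2)}$.
\qed

\begin{remark}[Additive error]
Take $\delta=\frac1{12}$ in this construction. The entries of $\delta U$ lie in $[0,1]$, and $\tr{\delta U\cdot(\bar C-D)}\ge m/24$ for all $D\in\Phi_{cS}(C)$. So, some column of $D$ has total variation distance at least $\frac1{24}$ from that of $\bar C$. Hence, $2^{\Omega(n^2)}$ decision makers are also needed to guarantee a simulation with error below $\frac1{24}$. \qed
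\end{remark}

In order to go below $\frac12$, we let $C$ contain some of the random channels which make up $\bar C$. We then need to know that these are rigid. Apart from a few letters, $F$ can imitate itself only if every message is coded by its own letter.

\begin{lemma}[Rigidity]
\label{lem:rigid}
Fix $0<\delta<1$, let $r/\ln n\to\infty$, and put $T=\lceil\delta^{-2}q\ln n\rceil$. For a map $L$ which assigns to each output of $F$ an output of $F$ or the symbol $*$, where $X_*=\emptyset$, we define
\[
A(x,z)=\sum_yF(y|z)\,\mathbf 1\left[x\in X_{L(y)}\right],\qquad\bar A(x)=\frac1{rq}\sum_y\mathbf 1\left[x\in X_{L(y)}\right].
\]
With probability $1-o(1)$, every $L$ admits a set $Z\subseteq[m]$ with $|Z|\le2T$ such that
\[
A(x,z)\le\bar A(x)+2\delta\quad\mbox{for all distinct }x,z\in[m]\setminus Z.
\]
\end{lemma}
\proof
Fix $2T$ distinct inputs $x_1,z_1,\ldots,x_T,z_T$, and condition on all values $\omega(x_l,\cdot)$. For a block $b$ consider
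\[
\Delta_b(L)=\sum_{l=1}^T\left(\mathbf 1\left[x_l\in X_{L(b,\omega(z_l,b))}\right]-\frac1q\sum_{a=1}^q\mathbf 1\left[x_l\in X_{L(b,a)}\right]\right).
\]
For fixed $L$ this is a centered sum of $T$ independent indicators. It depends on $L$ only through $L(b,\cdot)$, for which there are at most $n^q$ choices. Call $b$ bad if $\Delta_b(L)>\delta T$ for some $L$. By (\ref{eq:hoeff}), this has probability at most $n^qe^{-2\delta^2T}\le e^{-\delta^2T}$. Under the conditioning, different blocks are bad independently. So, there are at least $\delta r$ bad blocks with probability at most $2^re^{-\delta^3Tr}$.

Since $n^{2T}2^re^{-\delta^3Tr}\to0$, with probability $1-o(1)$ this happens for no choice of the $2T$ inputs. In that case, every $L$ and every choice satisfy
\[
\sum_{l=1}^T\left(A(x_l,z_l)-\bar A(x_l)\right)=\frac1r\sum_{b=1}^r\Delta_b(L)\le2\delta T.
\]
Thus, there do not exist $T$ disjoint pairs which violate the asserted inequality. We take for $Z$ the union of a maximal family of disjoint violating pairs.
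\qed

The general example consists of $2k+1$ parts. A suitable decision maker gains almost one unit per message from each part of $\bar C$. With $C$, almost every message has to settle for a single part.

\begin{theorem}[$\rho>1/(2k+1)$]
\label{th:lower}
For every integer $k\ge1$ and $\frac1{2k+1}<\rho\le1$ it holds:
\[
\ln\nu(n,\rho)=\Omega\left(n^{1+1/k}/\ln^8n\right).
\]
\end{theorem}
\proof
Choose an integer $1/\delta\ge2$ with $1+6\delta<\rho\,(1-\delta)(2k+1)$. Put $\eta=\delta^{2k+1}$ and $\alpha=\frac{1-\eta}{1+\eta}$.

\step{1} The channels.

We set $g=\lceil\log_2n\rceil$, $m=\lfloor n/(4kg)\rfloor$, $\Gamma=\lfloor m^{1/k}\rfloor$, and for $i\in[k]$:
\[
q_{2i-1}=g\,\Gamma^{i-1},\qquad q_{2i}=g^4\,\Gamma^{i-1},\qquad h_i=\lfloor\Gamma^i/g^2\rfloor.
\]
Let $F_1,\ldots,F_{2k}$ be independent random block channels on $[m]$ with parameters $q_j$. Their numbers of blocks $r_j=\lfloor m/q_j\rfloor$ satisfy $r_j/\ln n\to\infty$. Let $F_{2k+1}$ be the identity channel, with $q_{2k+1}=m$ and singletons $X_y$. For large $n$, the $q_j$ are increasing. We put $\tau_j=\delta^{j-1}$, $\mu_j=\tau_j-\tau_{j+1}$ for $j\le2k$, $\mu_{2k+1}=\tau_{2k+1}$, and
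\[
\bar C=\bigoplus_{j=1}^{2k+1}\mu_jF_j.
\]
The output alphabet of $F_j$ is denoted by $Y_j$.

The output alphabet of $C$ is the disjoint union of erasure symbols $e_1,\ldots,e_{2k}$, the sets $Y_1,Y_3,\ldots,Y_{2k+1}$, and sets $B_1,\ldots,B_k$ of labels with $|B_i|=h_i$. For $i\in[k]$, $z\in[m]$ and $t\in[3g]$ we choose $H_i(z,t)\in B_i$ uniformly and independently of everything else. The input letters of $C$ are as follows.
\begin{itemize}
\item The letter $(i,z,t)$ of type $i\in[k]$ yields $e_j$ with probability $\alpha\mu_j$ for each $j\le2i-2$. With probability $\alpha\mu_{2i-1}$ it yields a sample of $F_{2i-1}(\cdot|z)$. Otherwise, it yields the label $H_i(z,t)$.
\item The letter $(k+1,z)$ of type $k+1$ yields $e_j$ with probability $\alpha\mu_j$ for each $j\le2k$. Otherwise, it yields $z\in Y_{2k+1}$.
\end{itemize}
Since $1-\alpha\le2\eta$, the probabilities of the last alternatives are
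\begin{equation}
\label{eq:rest}
1-\alpha(1-\tau_{2i})\le(1+2\delta)\,\tau_{2i},\qquad1-\alpha(1-\tau_{2k+1})\le(1+2\delta)\,\tau_{2k+1},
\end{equation}
respectively. All alphabets have at most $n$ elements for large $n$.

\step{2} The event $G$.

Let $G$ be the event that the following three properties hold.
\begin{itemize}
\item[(a)] Every $F_j$ satisfies (\ref{eq:size}), and $F_1,F_3,\ldots,F_{2k-1}$ satisfy the conclusion of Lemma \ref{lem:rigid}.
\item[(b)] For $i\in[k]$ and $S\subseteq[m]$ with $|S|\le h_i/2$, one can choose $t(x)$, $x\in S$, such that the labels $H_i(x,t(x))$ are distinct.
\item[(c)] For $i\in[k]$, $w\in B_i$ and $y\in Y_{2i}$, at most $12gm/(q_{2i}h_i)+3\ln n$ messages $x\in X_y$ satisfy $H_i(x,t)=w$ for some $t$.
\end{itemize}
We already know that (a) has probability $1-o(1)$. If (b) fails for $i$, then by Hall's theorem there are $l\le h_i/2$ messages all of whose labels lie in a set of size $l$. This has probability at most $\sum_{l\ge1}m^lh_i^l2^{-3gl}\le\sum_{l\ge1}n^{-l}=o(1)$. This is the usual random construction of a concentrator \citep{pinsker:1973}. Given $F_{2i}$ with (\ref{eq:size}), the number in (c) is binomial with mean at most $6gm/(q_{2i}h_i)$. By (\ref{eq:up}) with $\varepsilon=1$, it exceeds the stated bound with probability at most $n^{-3}$. Altogether, $\Prob(G)=1-o(1)$.

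\step{3} A fixed decision maker prefers $C$.

Fix $W$, and put $\ell(x,y)=\max_aW(x,a)-W(x,y)$ and $\lambda_j(x)=\sum_{y\in Y_j}F_j(y|x)\,\ell(x,y)$. The total loss of $\bar C$ is at least $\sum_{j\le2k}\mu_j\sum_x\lambda_j(x)$. We apply Lemma \ref{lem:default} to $F_{2i-1}$ and $F_{2i}$ with $s=s_i=\lfloor\eta h_i/4\rfloor$. Note that
\[
s_i\,r_{2i-1}\ge s_i\,r_{2i}=\Omega\left(m\Gamma/g^6\right)=\Omega\left(n^{1+1/k}/\ln^8n\right).
\]
Hence, all $2k$ applications succeed, except with probability
\begin{equation}
\label{eq:p}
p=\exp\left(-\Omega\left(n^{1+1/k}/\ln^8n\right)\right).
\end{equation}
Assume that they succeed and that $G$ holds. Starting from the empty set, the lemma for $F_{2i}$ gives $y_{2i}$ and $S_{2i}$. Starting from $S_{2i}$, the lemma for $F_{2i-1}$ gives $y_{2i-1}$ and $S_{2i-1}\supseteq S_{2i}$, where $|S_{2i-1}|\le h_i/2$.

Let $i(x)$ be the least $i\in[k]$ with $x\in S_{2i-1}$, and $i(x)=k+1$ if there is none. By (b), the messages with $i(x)=i\le k$ can be coded by letters $(i,x,t(x))$ with distinct labels. The other messages are coded by $(k+1,x)$. The decoder answers $e_j$ by $y_j$, and an output $y\in Y_{2i-1}$, $i\le k$, by $y$ itself. Any other output which occurs reveals the message, and is answered without loss. The total loss is
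\[
\sum_{i=1}^k\left[\alpha\mu_{2i-1}\left(\sum_{i(x)>i}\ell(x,y_{2i-1})+\sum_{i(x)=i}\lambda_{2i-1}(x)\right)+\alpha\mu_{2i}\sum_{i(x)>i}\ell(x,y_{2i})\right].
\]
Messages with $i(x)>i$ lie outside $S_{2i-1}$ and $S_{2i}$, and those with $i(x)=i$ lie in $S_{2i-1}$. By (\ref{eq:default}), the loss is at most $\sum_{j\le2k}\mu_j\sum_x\lambda_j(x)$. Thus, $v(W,C)\ge\tr{W\bar C}$, and Lemma \ref{lem:union} applies with $p$ from (\ref{eq:p}).

\step{4} On $G$, some decision maker loses a factor of almost $2k+1$.

Put $U(x,y)=1/\tau_j$ if $y\in Y_j$ and $x\in X_y$, and $U(x,y)=0$ otherwise. Then
\[
\tr{U\bar C}=m\sum_{j=1}^{2k+1}\mu_j/\tau_j\ge(1-\delta)(2k+1)\,m.
\]
Fix a decoder $L$ for $C$ and a letter for each message. By (\ref{eq:size}), an output $o$ with $L(o)\in Y_j$ contributes at most $\frac{2m}{q_j\tau_j}\max C(o|\cdot)$ to the total payoff. Therefore, the following contributions are $o(m)$:
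\begin{itemize}
\item that of the erasure symbols, which is $O(m/q_1)$;
\item for $i\in[k]$, that of the outputs in $Y_{2i-1}$ with actions in $Y_j$, $j\ge2i$, which is $O(m\,q_{2i-1}/q_{2i})$;
\item for $i\in[k]$, that of the labels in $B_i$ with actions in $Y_j$, $j\ge2i+1$, which is $O(m\,h_i/q_{2i+1})$.
\end{itemize}
We discard them and estimate the remaining gain of each message $x$. With a letter of type $k+1$ it is at most $1+2\delta$, by (\ref{eq:rest}).

Suppose that $x$ uses the letter $(i,z,t)$. Let $A_i$, $\bar A_i$ and $Z_i$ be given by Lemma \ref{lem:rigid} for the restriction of $L$ to $Y_{2i-1}$, where actions outside $Y_{2i-1}$ are read as $*$. The outputs in $Y_{2i-1}$ have total probability at most $\tau_{2i-1}$. So, they contribute at most $\min\{1,A_i(x,z)+\delta\}$. Call $x$ served if the action $y=L(H_i(z,t))$ lies in $Y_{2i}$ and $x\in X_y$. By (\ref{eq:rest}), the label contributes at most $1+2\delta$ if $x$ is served, and at most $(1+2\delta)\delta\le2\delta$ otherwise. Thus, $x$ gains at most $1+2\delta$ if it is not served, and at most $1+3\delta+A_i(x,z)$ if it is served.

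We split the served messages with letters of type $i$ into four groups.
\begin{itemize}
\item Those with $z=x$. Summing (c) over $w\in B_i$, there are at most $12gm/q_{2i}+3h_i\ln n=o(m)$ of them.
\item Those with $z\in Z_i$. They use at most $3g|Z_i|=O(g^2q_{2i-1})$ labels, and each label serves at most $2m/q_{2i}$ messages. So, there are $O(m/g)$ of them.
\item Those with $x\in Z_i$. There are $O(g^2\Gamma^{k-1})=o(m)$ of them.
\item The others, which satisfy $A_i(x,z)\le\bar A_i(x)+2\delta$. By (\ref{eq:size}), we have $\sum_x\bar A_i(x)\le2m/q_{2i-1}=o(m)$.
\end{itemize}
Using $A_i\le1$ for the first three groups, we obtain for large $n$:
\[
v(U,C)\le(1+5\delta+o(1))\,m<\rho\cdot\tr{U\bar C}.
\]
By Lemmas \ref{lem:dual} and \ref{lem:union}, $\nu(n,\rho)\ge1/(2n^{2n}p)$. The assertion follows from (\ref{eq:p}).
\qed

\begin{remark}[Exact and oblivious utilities]
\cite{laemmel:2019} consider the exact and the oblivious utility matrices, i.\,e. the positive multiples of permutation matrices and of deterministic stochastic matrices, respectively. Up to scaling there are at most $n^n$ of them. By Theorem \ref{th:lower}, for every fixed $\rho>0$ they fail to be $\rho$-complete once $n$ is large. \qed
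\end{remark}

\section{Completeness of sparse utility matrices}
\label{sec:upper}

We now show that the exponents and the thresholds in Theorem \ref{th:lower} are optimal. The complete sets are explicit.

\begin{definition}[Sparse utility matrices]
For positive integers $\sigma$ and $Q$, the set $\U(\sigma,Q)$ consists of all nonnegative integer $n\times n$ matrices with at most $\sigma$ nonzero entries and with all column sums at most $Qn$.
\end{definition}

Listing the nonzero entries, or counting the possible columns, gives
\begin{equation}
\label{eq:count}
|\U(\sigma,Q)|\le\left(n^2(Qn+1)\right)^\sigma,\qquad|\U(n^2,Q)|=\binom{Qn+n}{n}^n\le\left(e(Q+1)\right)^{n^2}.
\end{equation}

\begin{lemma}[Rounding]
\label{lem:round}
Let $C\succcurlyeq_{cS}^{\U(\sigma,Q)}\bar C$. Then every $W\ge0$ with at most $\sigma$ nonzero entries satisfies $\tr{W\bar C}\le(1+1/Q)\cdot v(W,C)$.
\end{lemma}
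\proof
Constant decoders show that $v(W,C)$ is at least every column sum of $W$. We may assume $W\ne0$ and scale it so that $v(W,C)=Qn$. Rounding all entries down then gives a matrix $W'\in\U(\sigma,Q)$. It follows:
\[
\tr{W\bar C}\le\tr{W'\bar C}+n\le v(W',\bar C)+n\le v(W',C)+n\le(Q+1)\,n.
\]
\qed

A dense utility matrix can be made sparse by sampling its rows. The decision maker may then adapt the strategy to the sample. We show that this gains a factor of at most about two, provided that the sample is slightly larger than the number of random actions needed to satisfy a message. The proof uses three familiar devices: rejection sampling as in channel simulation \citep{harsha:2010}, the description of a strategy by a small sample \citep{aaronson:2014}, and a union bound over short descriptions \citep{blumer:1987}. We let the length of the description depend on the size of the payoff. This keeps the number of rows almost linear in $K$ below.

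\begin{lemma}[Subsampling]
\label{lem:sub}
For every $\varepsilon>0$ there exists $A>0$ such that the following holds for all sufficiently large $n$. Let $C$ be an $n\times n$ channel, $\pi$ a distribution on $[n]$, $u\in[0,1]^{n\times n}$, and $1\le K\le n$. Suppose that every $x$ with $\pi(x)>0$ has at least $n/K$ actions $a$ with $u(x,a)=1$. Let $\hat\pi$ be the empirical distribution of $s=\lceil AK\ln^3n\rceil$ independent samples from $\pi$. Then
\[
\E\,v\left(\diag(\hat\pi)\cdot u,C\right)\le(2+\varepsilon)\cdot v\left(\diag(\pi)\cdot u,C\right).
\]
\end{lemma}
\proof
We write $v_0=v(\diag(\pi)\,u,C)$ and $V=v(\diag(\hat\pi)\,u,C)$. A uniformly chosen constant decoder shows that $v_0\ge1/K\ge1/n$. Let $\delta>0$ be small, and put $\kappa=\lceil K/\delta\rceil$ and $\Lambda=\lceil48\,\delta^{-2}\ln n\rceil$.

\step{1} All letters $z_1,\ldots,z_\kappa$, not necessarily distinct, satisfy
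\begin{equation}
\label{eq:code}
\frac1\kappa\sum_y\max_iC(y|z_i)\le\frac{v_0}{1-\delta}.
\end{equation}

Assign each output $y$ to an index $i$ which maximizes $C(y|z_i)$. Draw actions $a_1,\ldots,a_\kappa$ independently and uniformly, and decode the outputs assigned to $i$ by $a_i$. A message $x$ picks uniformly one of the indices $i$ with $u(x,a_i)=1$ and uses $z_i$. If $\pi(x)>0$, such an index exists with probability at least $1-(1-1/K)^\kappa\ge1-\delta$. By symmetry, each index is picked with probability at least $(1-\delta)/\kappa$. So, the expected payoff is at least $1-\delta$ times the left-hand side of (\ref{eq:code}).

\step{2} Removal of the largest terms.

Let $x_1,\ldots,x_s$ be the sample. With an optimal decoder $L$ and optimal letters $z_1,\ldots,z_s$ we have
\[
V=\frac1s\sum_{j=1}^s\sum_yg_j(y),\qquad g_j(y)=C(y|z_j)\,u(x_j,L(y)).
\]
Put $h=\lfloor\delta s/\kappa\rfloor$, which is positive for large $n$. For every $y$ let $J_y$ consist of $h$ indices with the largest values $g_j(y)$, and let $c_y=\min_{j\in J_y}g_j(y)$. Then
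\begin{equation}
\label{eq:c}
c:=\sum_yc_y\le\frac{sV}h\le\frac{4K}{\delta^2}\,V.
\end{equation}
Draw $\kappa$ indices from $[s]$ independently and uniformly. For $j\in J_y$, the probability that exactly one draw lies in $J_y$, and that it equals $j$, is $\frac\kappa s(1-\frac hs)^{\kappa-1}\ge(1-\delta)\frac\kappa s$. We apply (\ref{eq:code}) to the drawn letters and take expectations:
\[
\frac1s\sum_y\sum_{j\in J_y}C(y|z_j)\le\frac{v_0}{(1-\delta)^2}.
\]
For $j\notin J_y$ we have $g_j(y)\le c_y$. Hence,
\begin{equation}
\label{eq:split}
V\le\frac{v_0}{(1-\delta)^2}+\sum_x\hat\pi(x)f(x),
\end{equation}
where
\[
f(x)=\max_zf(x,z),\qquad f(x,z)=\sum_y\min\left\{c_y,\,C(y|z)\,u(x,L(y))\right\}.
\]
Note that $0\le f\le c$ and $\sum_x\pi(x)f(x)\le v_0$. If $c=0$, the last term in (\ref{eq:split}) vanishes. So, we assume $c>0$ when estimating it.

\step{3} Short descriptions of the level sets of $f$.

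Let $\mathcal E_t$ be the family of all sets
\[
E=\left\{x\ \left|\ \max_z\sum_{i=1}^t\min\left\{1,\frac{C(y_i|z)\,u(x,a_i)}{C(y_i|z_i')\,u(x_i',a_i)}\right\}\ge\Lambda\right.\right\}
\]
with $y_i,a_i,z_i',x_i'\in[n]$ and positive denominators. This family does not depend on the sample, and $|\mathcal E_t|\le n^{4t}$. We claim that for $0<\theta\le c$ and $t=\lceil\Lambda c/\theta\rceil$ there is $E\in\mathcal E_t$ with
\begin{equation}
\label{eq:sandwich}
\{f\ge(1+\delta)\theta\}\subseteq E\subseteq\{f\ge(1-\delta)\theta\}.
\end{equation}
Draw $y_1,\ldots,y_t$ independently with probabilities $c_y/c$, and put $a_i=L(y_i)$. By the definition of $c_y$, we can choose $z_i',x_i'$ so that the $i$-th denominator is $c_{y_i}$. For fixed $(x,z)$, the sum in the definition of $E$ then has mean $t\,f(x,z)/c$, where $\Lambda/\theta\le t/c\le(\Lambda+1)/\theta$.

If $f(x,z)\ge(1+\delta)\theta$, the mean is at least $(1+\delta)\Lambda$, and we use (\ref{eq:low}) with $\delta/2$. If $f(x,z)<(1-\delta)\theta$, the mean is at most $(1-\delta/2)\Lambda$, and we use (\ref{eq:up}) with $\delta/4$ and $w=\delta\Lambda/4$. In both cases, the sum falls on the wrong side of $\Lambda$ with probability at most $e^{-\delta^2\Lambda/16}\le n^{-3}$. Since there are only $n^2$ pairs $(x,z)$, the claim follows.

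\step{4} Comparison of $\hat\pi$ with $\pi$.

By (\ref{eq:up}), with probability at least $1-\sum_{t\ge1}n^{4t}n^{-6t}\ge1-2n^{-2}$ the sample satisfies
\begin{equation}
\label{eq:occam}
\hat\pi(E)\le(1+\delta)\,\pi(E)+\frac{6t\ln n}{\delta s}\quad\mbox{for all }t\ge1,\ E\in\mathcal E_t.
\end{equation}
In this case, (\ref{eq:sandwich}) and $t\le2\Lambda c/\theta$ give for $0<\theta\le c$:
\[
\hat\pi\{f\ge(1+\delta)\theta\}\le(1+\delta)\,\pi\{f\ge(1-\delta)\theta\}+\frac{12\Lambda c\ln n}{\delta s\,\theta}.
\]
We integrate this over $c/n^2\le\theta\le c$. The left-hand side is at most $1$ for smaller $\theta$, and vanishes for larger $\theta$. Therefore,
\[
\frac1{1+\delta}\sum_x\hat\pi(x)f(x)\le\frac{1+\delta}{1-\delta}\,v_0+\frac c{n^2}+\frac{24\Lambda c\ln^2n}{\delta s}.
\]
By (\ref{eq:c}), each of the last two terms is at most $\delta V$ if $A$ and $n$ are large in terms of $\delta$. Together with (\ref{eq:split}), we obtain
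\[
(1-4\delta)\,V\le\left(\frac1{(1-\delta)^2}+\frac{(1+\delta)^2}{1-\delta}\right)v_0.
\]
For sufficiently small $\delta$ this implies $V\le(2+\varepsilon/2)\,v_0$. Since always $V\le1$, the samples which violate (\ref{eq:occam}) contribute at most $2n^{-2}\le2v_0/n$ to $\E V$. This proves the lemma.
\qed

It remains to cut an arbitrary utility matrix into $k$ layers. One of them is sparse already, and each of the others is sampled.

\begin{theorem}[$\rho<1/(2k-1)$]
\label{th:upper}
Let $k\ge1$ be an integer and $0<\rho<\frac1{2k-1}$. There exist a constant $Q$ and $\sigma=O(n^{1+1/k}\ln^3n)$ such that $\U(\sigma,Q)$ is $\rho$-complete for all sufficiently large $n$. Consequently,
\[
\ln\nu(n,\rho)=O\left(n^{1+1/k}\ln^4n\right).
\]
For $k=1$ we can take $\sigma=n^2$, and $\ln\nu(n,\rho)=O(n^2)$.
\end{theorem}
\proof
Choose $\varepsilon>0$ and $Q$ with
\[
(1+1/Q)\cdot\left(1+(k-1)(2+\varepsilon)\right)\le1/\rho,
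\]
and let $A$ be given by Lemma \ref{lem:sub}. We put $d_i=\lceil n^{1-i/k}\rceil$ for $0\le i<k$, and $s_i=\lceil A\,(n/d_i)\ln^3n\rceil$. Let $\sigma$ be the largest of the numbers $n\,d_{k-1}$ and $s_i\,d_{i-1}$, $1\le i<k$. It is of the stated size.

Let $C\succcurlyeq_{cS}^{\U(\sigma,Q)}\bar C$ and $U\ge0$. We rank the entries of each row $x$ of $U$ in nonincreasing order, and denote by $\beta_i(x)$ the entry of rank $d_i$. For $1\le i<k$ we define $W_i(x,a)=\min\{U(x,a),\beta_i(x)\}$ on the entries of rank at most $d_{i-1}$. We define $W_k(x,a)=U(x,a)$ on the entries of rank at most $d_{k-1}$. All other entries vanish. Then
\[
W_i\le U\quad\mbox{for all }i,\qquad U\le W_1+\ldots+W_k.
\]
Lemma \ref{lem:round} applies directly to $W_k$, and gives $\tr{W_k\bar C}\le(1+1/Q)\,v(U,C)$.

Now, let $i<k$ and $W_i\ne0$. We write $W_i=B\cdot\diag(\pi)\cdot u$, where $B=\sum_x\beta_i(x)$, $\pi=\beta_i/B$, and $u(x,a)=W_i(x,a)/\beta_i(x)$. Rows with $\beta_i(x)=0$ are set to zero. Every other row of $u$ has entries in $[0,1]$, at least $d_i$ ones, and at most $d_{i-1}$ nonzero entries. So, Lemma \ref{lem:sub} applies with $K=n/d_i$, and each sampled matrix $\diag(\hat\pi)\,u$ has at most $s_i\,d_{i-1}\le\sigma$ nonzero entries. Using $\E\hat\pi=\pi$ and Lemmas \ref{lem:round} and \ref{lem:sub}, we obtain
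\begin{align*}
\tr{W_i\bar C}&=B\cdot\E\,\tr{\diag(\hat\pi)\,u\,\bar C}\\
&\le(1+1/Q)\cdot B\cdot\E\,v\left(\diag(\hat\pi)\,u,C\right)\\
&\le(1+1/Q)(2+\varepsilon)\cdot v(W_i,C)\ \le\ (1+1/Q)(2+\varepsilon)\cdot v(U,C).
\end{align*}
Summation over the layers yields $\rho\cdot\tr{U\bar C}\le v(U,C)$. By Lemma \ref{lem:dual}, the set $\U(\sigma,Q)$ is $\rho$-complete. Its cardinality is bounded in (\ref{eq:count}).
\qed

\begin{remark}[The thresholds]
At $\rho=\frac1{2k+1}$ itself, Theorems \ref{th:lower} and \ref{th:upper} only place the exponent of $n$ in $\ln\nu(n,\rho)$ between $1+\frac1{k+1}$ and $1+\frac1k$. We do not know its value there, nor the correct powers of $\ln n$ for $\rho\le\frac12$. Moreover, Lemma \ref{lem:union} uses that the utility matrices are of size $n\times n$, as in the Characterization Theorem. We make no claim about decision makers with arbitrarily many messages or actions. \qed
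\end{remark}

\end{document}
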